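# Ladder and Core: Optimal Updating at Every Memory Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision-maker learns about a binary state with an automaton of at most $K$ states, and in each period she must act with probability $\eta$. Wilson (2014) showed that when $K$ is fixed and $\eta$ vanishes, the optimal automaton is a ladder: it reacts only to the two most extreme signals and moves one state at a time. I show that no amount of memory removes this ladder. Let $K^*=2\ln(1/\eta)/\ln\gamma$, where $\gamma$ is the largest likelihood ratio divided by the smallest. For every $K$, the $\frac12\min\{K,K^*\}-O(1)$ most confident states on each side of an exactly optimal automaton form a ladder. Up to an additive constant, $K^*$ is also the size at which Wilson's description stops applying to the whole automaton. For signals with a smooth density, I determine the use of the other $K-K^*$ states, uniformly in the horizon. They form a core that rounds Bayesian posteriors to an explicit grid and ignores the signals below an explicit threshold.

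**Key words:** Bounded memory, finite automata, imperfect recall, inattention, quantization.

# 1 Introduction

Models of bounded memory explain departures from Bayes' rule as the best use of a limited number of memory states. The central result, due to Wilson (2014) and building on Hellman and Cover (1970), is that the optimal automaton is a *ladder*. The decision-maker (DM) disregards every signal except the strongest one in each direction, and even those move her only to a neighbouring state. The result is proved with the number of states $K$ held fixed while the termination probability $\eta$ goes to zero.

Hu (2020) asks how much of this survives away from that limit. Near an information structure in which one signal is conclusive, he finds that optimal rules jump across states and react to signals that are not extreme. He proposes two other predictions as the robust ones: weak signals are ignored, and strong signals are weighed roughly by their informativeness. Chatterjee and Hu (2023) obtain related heuristics in Wald's problem. This leaves open what the optimal automaton looks like for a general information structure when memory is not negligible relative to the horizon. A natural guess is that the ladder disappears as $K$ grows, since the payoff then approaches the Bayesian one.

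The main result of this paper, Theorem 3.1, shows that this guess is wrong. There is a critical size $K^*$, proportional to $\ln(1/\eta)$. Below it the whole automaton is a ladder. Above it, *however large $K$ is*, the $K^*/2-O(1)$ most confident states on each side still form a ladder. The theorem concerns exact optima, and its constants depend on neither $K$ nor $\eta$. It covers every informative finite signal set with full support, as well as continuous signals.

The second result, Theorem 4.1, describes the other $K-K^*$ states when signals have a smooth density. They form a *core* in which both of Hu's predictions hold, with explicit formulas. The theorem gives the density of memory states at each belief, the weakest signal that is noticed there, and the leading term of the cost of bounded memory. The predictions of Wilson and of Hu thus describe the same DM at different levels of confidence.

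Finite horizons have been studied in the finite-memory literature since Flower and Hellman (1972); see Berg, Ordentlich and Shayevitz (2024) for a survey. Recent work compares long-run payoffs with the Bayesian benchmark (Leung, 2020) or bounds the loss of finite controllers (Kutay, Eryilmaz and Shroff, 2026). I know of no earlier description of exactly optimal transitions, for general signals, that is uniform in $K$ and $\eta$. A comparison of payoffs is poorly suited to this task, because for large $K$ the outer states contribute almost nothing to the payoff.

The proof of Theorem 3.1 instead rests on two identities, one for the memory states and one for the thresholds between them. Playing them against each other carries the ladder inward from the most confident state. The identities come from Wilson's first-order conditions, and their symmetry reflects the duality of monotone Markov chains due to Siegmund (1976). The cube-root rule and the constant in Theorem 4.1 come from classical quantization theory (Panter and Dite, 1951; Lloyd, 1982). Varshney and Varshney (2008) and Villard and Bianchi (2010) apply that theory to the priors and to the observations of a test. Here the quantizer is fed its own output, and it competes with the ladder for states.

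# 2 The Model

The setting is that of Wilson (2014) and Hu (2020), except that signals may be continuous. The state of nature is $\theta\in\{H,L\}$, with prior probability $p_0\in(0,1)$ on $H$. Action $a^\theta$ pays $u^\theta>0$ in state $\theta$ and zero otherwise. Put $\pi^H=p_0u^H$ and $\pi^L=(1-p_0)u^L$, scaled so that $\pi^H+\pi^L=1$. Beliefs are measured in payoff-adjusted log odds. Thus the prior is $x_0=\ln(\pi^H/\pi^L)$, and $a^H$ is best at positive beliefs.

In each period the DM must act with probability $\eta\in(0,1)$, which ends the problem. With probability $\beta=1-\eta$ she receives a signal and continues. Signals are i.i.d. given $\theta$. I identify a signal with its log-likelihood ratio $z$, so its two distributions satisfy $\mu^H(dz)=e^z\mu^L(dz)$. Statements about signals hold up to null sets.

The support of $z$ has a largest point $h>0$ and a smallest point $-\ell<0$. I assume that, for some $p>0$ and all small $t>0$,

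$$\mu^L[z\ge h-t]\ge t^p\quad\text{and}\quad \mu^L[z\le-\ell+t]\ge t^p. \tag{1}$$

Every informative finite signal set with full support satisfies (1). Define

$$\gamma=e^{h+\ell},\qquad K^*=\frac{2\ln(1/\eta)}{\ln\gamma}.$$

Constants $C,c>0$ may depend on the signal distributions and on $x_0$, but never on $K$ or $\eta$.

## Finite automata and beliefs

An automaton has finitely many memory states, an initial state $i_0$, an action for each state, and a possibly random transition rule that maps the current state and signal to the next state. The payoff is linear in the initial distribution and in the action rule, so randomizing these would add nothing.

Let $f(i|\theta)$ be the probability that the DM acts while in state $i$. Let $V_i^\theta$ be the probability that she acts correctly if she starts from $i$. Her *loss* is

$$\mathcal L=\sum_\theta\pi^\theta(1-V^\theta_{i_0}),$$

and $\mathcal L_\infty$ denotes the loss of an unconstrained Bayesian.

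An automaton is *reduced* if every state is reached with positive probability and no vector $(V_i^H,V_i^L)$ is a convex combination of those of the other states. Any other state can be deleted at no cost. Throughout, an *optimal automaton* is a reduced automaton that minimizes $\mathcal L$ among all automata with at most $K$ states. The *belief* at state $i$ is

$$x_i=\ln(F_i^H/F_i^L),\qquad\text{where } F_i^\theta=\pi^\theta f(i|\theta).$$

The next proposition is the multi-self consistency of Piccione and Rubinstein (1997), in the form established by Wilson (2014) for finite signal sets.

**Proposition 2.1.** *An optimal automaton exists. The states of any optimal automaton can be labelled $1,\dots,N$ so that $V_i^H$ strictly increases, $V_i^L$ strictly decreases, and the thresholds*

$$y_j=\ln\frac{V_j^L-V_{j+1}^L}{V_{j+1}^H-V_j^H},\qquad 1\le j<N,$$

*strictly increase. Put $y_0=-\infty$ and $y_N=\infty$, and call $[y_{i-1},y_i]$ the cell of $i$. Then:*

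1. *$x_0$ lies in the cell of $i_0$, and $x_i$ lies in the cell of $i$.*
2. *On signal $z$, state $i$ moves only to states whose cell contains $x_i+z$.*
3. *State $i$ takes $a^H$ if $x_i>0$ and $a^L$ if $x_i<0$.*

# 3 The ladder

A state *ignores* a signal if it stays put with probability one on receiving it. Call state $i$ an *$\varepsilon$-rung* if it ignores every signal in $(-\ell+\varepsilon,h-\varepsilon)$ and moves to no state other than $i-1$ and $i+1$. With finitely many signals and $\varepsilon$ small, an $\varepsilon$-rung reacts only to $h$ and $-\ell$, exactly as in Wilson's theorem.

**Theorem 3.1.** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that the following holds for all $K$, all $\eta$, and every optimal automaton.*

1. *For every positive integer $n\le\frac12\min\{K,K^*\}-C_\varepsilon$, there are at least $n$ states with positive beliefs and at least $n$ with negative beliefs. The $n$ highest states and the $n$ lowest states are $\varepsilon$-rungs.*
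2. *If $C_\varepsilon\le K\le K^*-C_\varepsilon$, every state is an $\varepsilon$-rung.*

Part 1 places no upper bound on $K$. For the intuition, consider the task facing the most confident states. If the DM is right, they should hold her for about $1/\eta$ periods. If she is wrong, they should release her quickly. Each additional state can separate these two holding times by a factor of about $\gamma$ at best, and only extreme signals achieve that factor. The task therefore takes $\ln(1/\eta)/\ln\gamma$ states. With more memory it is performed at more extreme beliefs, but it still has to be performed.

The theorem is consistent with the jumps found by Hu (2020). He fixes $\eta$ and makes one signal nearly conclusive. This sends $\gamma$ to infinity and $K^*$ to zero, so that no ladder is required.

Both appearances of $K^*$ in the theorem are sharp up to an additive constant.

**Proposition 3.2.**

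1. *Suppose that the signal set is finite. There is $C$ such that, if $\eta\le1/2$ and $K\ge K^*+C$, then in every optimal automaton each signal $z\neq0$ moves some state with positive probability.*
2. *Suppose that the support is all of $[-\ell,h]$, and let $\varepsilon$ be sufficiently small. There is $C_\varepsilon$ such that, if $\min\{K,K^*\}\ge C_\varepsilon$ and the $n$ highest states of an optimal automaton are $\varepsilon$-rungs with positive beliefs, then $n\le K^*/2+C_\varepsilon$.*

Thus, with finitely many signals of which some are informative but not extreme, Wilson's description of the whole automaton breaks down at $\eta\asymp\gamma^{-K/2}$. With a continuum of signals, the ladder neither shrinks nor grows, beyond a bounded amount, once $K$ passes $K^*$.

For very large $K$ the outer states may seldom be reached. The next result shows that disregard of moderate evidence is nevertheless the typical behaviour far beyond $K^*$.

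**Proposition 3.3.** *For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for all $K$ and all $\eta\le1/2$, a state of an optimal automaton ignores every signal in $(-\ell+\varepsilon,h-\varepsilon)$ whenever $f(i|\theta)>C_\varepsilon\eta$ for some $\theta$. Hence, with probability at least $1-C_\varepsilon K\eta$, the DM acts from a state that ignores all these signals.*

# 4 The core

In this section I assume, in addition to (1), that

$$\mu^H(dz)=e^{z/2}\varphi(z)\,dz,\qquad \mu^L(dz)=e^{-z/2}\varphi(z)\,dz,$$

where $\varphi$ is continuously differentiable on $\mathbb R$ and positive exactly on $(-\ell,h)$. Ties then have probability zero, so optimal transitions are deterministic. With $\varphi^{*t}$ denoting the $t$-fold convolution, define

$$R_\eta=\sum_{t\ge1}\beta^t\varphi^{*t},\qquad \lambda_\eta(x)=\frac{[R_\eta(x-x_0)\,R_\eta(-x)]^{1/3}}{A_\eta},$$

where $A_\eta$ makes $\lambda_\eta$ a probability density. The factor $R_\eta(x-x_0)$ measures how often a Bayesian travels from the prior to $x$. The factor $R_\eta(-x)$ measures how often she travels from $x$ to indifference.

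**Theorem 4.1.** *Fix $\bar\eta<1$ and let $m=K-K^*\to\infty$. The following hold uniformly over $\eta\in(0,\bar\eta]$ and over optimal automata.*

1. *The cost of bounded memory is*
$$\mathcal L-\mathcal L_\infty=(1+o(1))\,\frac{\eta\sqrt{\pi^H\pi^L}\,A_\eta^3}{24\,(K-K^*)^2}.$$
2. *Each fixed bounded interval $X$ contains $m\int_X\lambda_\eta+o(m)$ thresholds.*
3. *Uniformly over states whose beliefs lie in a fixed compact subset of $\mathbb R\setminus\{0,x_0\}$, both $y_i-x_i$ and $x_i-y_{i-1}$ equal*
$$\frac{1+o(1)}{2m\,\lambda_\eta(x_i)}.\tag{2}$$

Part 3 makes both of Hu's predictions quantitative. At belief $x_i$, the DM ignores exactly those signals whose strength falls short of (2). A stronger signal $z$ changes her belief by $z$, up to a rounding error bounded by (2) at the new belief. Since $\lambda_\eta$ has exponentially small tails, the evidence needed to attract her attention grows at least exponentially with her confidence.

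Part 1 shows that the ladder is a fixed cost: only the states in excess of $K^*$ buy precision. When $\ln(1/\eta)\ll K\ll1/\eta$, Theorem 4.1 and Proposition 3.3 apply together. The DM treats early evidence almost as a Bayesian would, and $\mathcal L/\mathcal L_\infty\to1$. Yet by the time she acts, she is very likely to be ignoring all but the most extreme signals.

# 5 Conclusion

Reacting only to extreme evidence is optimal for a sufficiently confident DM with a long horizon, whatever the size of her memory. Additional memory improves her updating at moderate beliefs and raises the level of confidence at which she stops listening.

Several questions remain. Theorem 3.1 does not describe the boundedly many central states when $K-K^*$ is bounded, and it requires bounded likelihood ratios. Theorem 4.1 requires smooth signals. With finitely many signals, the shape of the core presumably depends on arithmetic relations among the log-likelihood ratios.

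# Appendix: Proofs

## Proof of Proposition 2.1

Let $T^\theta$ be the transition matrix under $\theta$. By weak\* compactness of transition rules, the feasible pairs $(T^H,T^L)$ form a compact set. The loss is continuous on it, so a minimizer exists.

Unreached states can be deleted. If $V_i=(V_i^H,V_i^L)$ is a convex combination of the other vectors, redirect all transitions into $i$ to the other states with the corresponding weights. If $i=i_0$, start from the best of them. The remaining values still solve their recursion, so $i$ can be deleted. Repeating this gives a reduced minimizer.

Changing the transition rule changes the payoff $1-\mathcal L$ by

$$\frac\beta\eta\sum_{\theta,i,q}\tilde F_i^\theta(\tilde T^\theta_{iq}-T^\theta_{iq})V_q^\theta,$$

where tildes refer to the new rule. Mix an optimal rule with any other and let the weight on the latter vanish. It follows that, on signal $z$, state $i$ moves only to maximizers of $e^{x_i+z}V_q^H+V_q^L$. Clearly $i_0$ maximizes $e^{x_0}V_q^H+V_q^L$. Part 3 holds because $F$ does not depend on the actions.

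Every state is reached, so every $V_i$ maximizes $e^xV^H+V^L$ for some finite $x$. As the $V_i$ are distinct vertices of their convex hull, each is the unique maximizer on a nondegenerate interval. This gives the labelling and the cells. Finally, $e^{x_i}$ is a weighted average of $e^x$ over the posteriors $x$ that lead to $i$, including $x_0$ if $i=i_0$. Hence $x_i$ is in the cell of $i$. ∎

## A bound on the loss

Call a period *wrong* if the problem has not yet ended and the current state prescribes the wrong action. Then $\mathcal L/\eta$ is the $\pi$-weighted expected number of wrong periods. The following construction adapts the chain with sticky ends of Hellman and Cover (1970).

**Lemma A.1.** *For all $\eta$ and all integers $r\ge C$, there is an automaton with at most $K^*+2r+2$ states and two entry states, one for each $\theta$, with the following property. Under $\theta$, the expected number of wrong periods is at most $Cr^C\gamma^{-r/2}$ from the entry for $\theta$, and at most $Cr^C$ from the other entry. Moreover, every optimal automaton satisfies*

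$$\mathcal L\le C\gamma^{-\min\{K,K^*\}/2}.\tag{3}$$

*Proof.* Let $\rho=\gamma^{-1/2}$ and $n=\lceil K^*/2\rceil+r$. Fix a small $t>0$ and put $t_i=t/(1+|i-r|)^2$. An *$H$-trap* has states $1,\dots,n$, all taking $a^H$. It is entered at $r$ and is left by moving down from $1$.

A state $i<n$ moves one step down only on $z\le-\ell+t_i$, and one step up only on $z\ge h-t_i$. By (1), it can randomize so that these moves have probabilities $t_i^p$ and $\rho t_i^p$ under $L$. State $n$ moves down only on $z\le-\ell+t$, with probability $t^p\rho^{n-r}$ under $L$.

Under $L$, the successive moves form a walk with downward bias, which visits $i$ at most $C\rho^{(i-r)^+}$ times in expectation. Multiplying by the mean holding times and summing shows that the expected stay in the trap is at most $Cr^{2p+1}$.

Under $H$, the ratio of the down to the up probability at $i<n$ is at most $\rho e^{2t_i}$. Since $\sum t_i\le C$, the gambler's ruin formula bounds the probability of leaving the trap from $i$ before reaching $n$ by $C\rho^i$. The expected number of departures from $n$ before termination is at most $\rho^{n-r}/\eta$. So the trap is left before termination with probability at most

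$$C\rho^r+C\rho^{2n-r}/\eta\le C\rho^r.$$

Build an $L$-trap symmetrically, and let the exit of each trap lead to the entry of the other. Once $C\rho^r\le1/2$, summing over successive stays gives the first claim.

For (3), fix such an $r$. We may assume $K>2r+2$. Build the traps for the termination probability $\eta'=\max\{\eta,\gamma^{r+1-K/2}\}$, which takes at most $K$ states. The function $\eta\mapsto1-(1-\eta)^s$ is concave for $s\ge1$. So at the true rate $\eta$, each stay in the correct trap ends in termination with probability at least $\eta/(2\eta')$. The expected number of stays in the wrong trap is then at most $2\eta'/\eta$, and $\mathcal L\le C\eta'$. ∎

## Two identities

Fix an optimal automaton. *Boundary $j$* separates states $j$ and $j+1$. Let $P_{ij}^\theta$ be the probability under $\theta$ that a transition from $i$ crosses boundary $j$. Write

$$F_i=F_i^H,\qquad G_j=\sum_{i>j}F_i,\qquad W_i=V_i^L,\qquad k_j=W_j-W_{j+1}>0.$$

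Define the flows across a boundary, and their counterparts at a state, by

$$U_j=\beta\sum_{i\le j}F_iP^H_{ij},\quad D_j=\beta\sum_{i>j}F_iP^H_{ij},\quad U_i^*=\beta\sum_{j\ge i}k_jP^L_{ij},\quad D_i^*=\beta\sum_{j<i}k_jP^L_{ij}.$$

Let $\psi(t)=\mathbf E^H(1-e^{t-z})^+$ for $t\ge0$, and $\psi(t)=\mathbf E^H(e^{t-z}-1)^+$ for $t\le0$. The two formulas agree at zero because $\mathbf E^He^{-z}=1$. The function $\psi$ is continuous, and it is positive exactly on $(-\ell,h)$. For small $\varepsilon$, let $\psi_\varepsilon>0$ be its minimum on $[-\ell+\varepsilon,h-\varepsilon]$. Finally, put

$$I(y)=\sum_i(F_i^H-e^yF_i^L)^+-(\pi^H-e^y\pi^L)^+,\qquad J(x)=\max_i(e^xV_i^H+V_i^L)-\max\{e^x,1\}.$$

**Lemma A.2.** *For every state $i$ and boundary $j$,*

$$U_j-D_j=\eta\big(G_j-\pi^H\mathbf 1[i_0>j]\big),\qquad D_i^*-U_i^*=\eta\big(W_i-\mathbf 1[i\text{ takes }a^L]\big),\tag{4}$$

$$\beta\sum_qF_q\,\psi(y_j-x_q)=\eta I(y_j)\le\eta G_j,\tag{5}$$

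$$\beta\sum_qk_q\,e^{x_i-y_q}\psi(y_q-x_i)=\eta J(x_i)\le\eta W_i,\tag{6}$$

$$x_{j+1}\le\max\{x_j,x_0\}+\ln\gamma.\tag{7}$$

*Proof.* The weights and values satisfy

$$F_i^\theta=\eta\pi^\theta\mathbf 1[i=i_0]+\beta\sum_qF_q^\theta T^\theta_{qi},\qquad \eta\big(V_i^\theta-\mathbf 1[i\text{ takes }a^\theta]\big)=\beta\sum_qT^\theta_{iq}(V_q^\theta-V_i^\theta).$$

Summing the first equation over $i>j$ gives the first part of (4), and also its analogue under $L$. The second equation under $L$ is the second part of (4). By Proposition 2.1,

$$\begin{aligned}\psi(y_j-x_i)&=\mathbf E^H\big[\,|1-e^{y_j-x_i-z}|\,;\ i\text{ crosses }j\big],\\ e^{x_i-y_j}\psi(y_j-x_i)&=\mathbf E^L\big[\,|e^{x_i+z-y_j}-1|\,;\ i\text{ crosses }j\big].\end{aligned}\tag{8}$$

Subtracting $e^{y_j}$ times the flow balance under $L$ from the flow balance under $H$ gives the equality in (5). Next, add the two value equations with weights $e^{x_i}$ and $1$. The left side is $\eta J(x_i)$. Writing the right side as an expectation under $L$, each crossed boundary $q$ contributes $k_q|e^{x_i+z-y_q}-1|$. This gives the equality in (6). Both inequalities follow from the definitions of $I$ and $J$.

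Inequality (7) is the spread bound of Hellman and Cover. In the balance $U_j+\eta\pi^H\mathbf 1[i_0>j]=D_j+\eta G_j$, divide each side by its analogue under $L$. The ratio on the left is at most $e^{\max\{x_j+h,\,x_0\}}$, and the ratio on the right is at least $e^{x_{j+1}-\ell}$. ∎

## Proof of Theorem 3.1

The problem may end before the first signal, so $\mathcal L\ge\eta\min_\theta\pi^\theta$. Thus small $\mathcal L$ implies small $\eta$. Assume from now on that $\mathcal L\le\frac12\min_\theta\pi^\theta$, so that $\beta\ge1/2$. Since $\mathcal L=\sum_i\min\{F_i^H,F_i^L\}$,

$$x_1<0\qquad\text{and}\qquad x_N\ge\ln(\pi^H/\mathcal L)>0.\tag{9}$$

Put

$$a_j=h-(y_j-x_j),\qquad b_j=\ell-(x_{j+1}-y_j).$$

Call boundary $j$ *$\varepsilon$-tight* if $a_j,b_j\le\varepsilon$, and *high* if $x_j>\max\{x_0,0\}$.

Let $\varepsilon\le\min\{h,\ell\}/4$. A state $i$ whose adjacent boundaries are $\varepsilon$-tight is an $\varepsilon$-rung. Indeed, signals in $(-\ell+\varepsilon,h-\varepsilon)$ leave its posterior in the interior of its cell. Also $x_i+h\le y_i+\varepsilon<x_{i+1}$ when $i<N$, and likewise $x_i-\ell>x_{i-1}$ when $i>1$. It therefore suffices to prove tightness.

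### Step 1: Local estimates

There is a constant $c_0\in(0,1)$ with the following two properties.

- If $y_j\ge0$ and $b_j\le\ell/2$, then $I(y_j)\ge c_0G_j$ and $|U_j-D_j|\le\eta G_j/c_0$.
- If $x_i\ge0$, $i<N$ and $a_i\le h/2$, then $J(x_i)\ge c_0W_i$ and $|U_i^*-D_i^*|\le\eta W_i/c_0$.

Consider the first. If $y_j>x_0$, then $U_j-D_j=\eta G_j$ and $I(y_j)\ge(1-e^{-\ell/2})G_j$. If $0\le y_j\le x_0$, then $|U_j-D_j|\le\eta$ and

$$1\ge G_j\ge I(y_j)=e^{y_j}\pi^L-\sum_i\min\{F_i^H,e^{y_j}F_i^L\}\ge e^{y_j}(\pi^L-\mathcal L)\ge\pi^L/2.$$

For the second, note that $J$ is nonincreasing on $[0,\infty)$, and that $J(x_N)\ge0$ by (6). Hence $W_i-e^{y_i}(1-V_i^H)=J(y_i)\ge0$, and

$$J(x_i)=W_i-e^{x_i}(1-V_i^H)\ge(1-e^{-h/2})W_i.$$

If $x_i>0$, then $D_i^*-U_i^*=\eta W_i$. If $x_i=0$, then $|D_i^*-U_i^*|\le\eta$ and $W_i\ge J(0)\ge V^H_{i_0}+V^L_{i_0}-1\ge1/2$. This proves both properties.

Set $\varepsilon_0=\min\{h,\ell,c_0^2\}/4$ and $c_1=c_0/8$. All tolerances below lie in $(0,\varepsilon_0]$. Tightness forces large flows:

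$$y_j\ge0,\ \ a_j,b_j\le\delta\quad\Longrightarrow\quad\min\{U_j,D_j\}\ge c_1\eta G_j/\delta,\tag{10}$$

$$x_i\ge0,\ \ i<N,\ \ a_i,b_{i-1}\le\delta\quad\Longrightarrow\quad\min\{U_i^*,D_i^*\}\ge c_1\eta W_i/\delta.\tag{11}$$

In (10), every transition across $j$ has a posterior within $\delta$ of $y_j$. So (5) and (8) give $2\delta(U_j+D_j)\ge c_0\eta G_j$, and the bound on $|U_j-D_j|$ finishes the argument. In (11), every transition from $i$ has a posterior within $\delta$ of each threshold that it crosses, and the same argument applies with (6).

Conversely, large weights force tightness. Define

$$\Phi_i=\sum_{q\le i:\ x_q\ge x_i-\varepsilon_0}F_q,\qquad Q_i=\sum_{q\le i:\ y_q\ge y_i-\varepsilon_0}k_q.$$

Keeping only these terms in (5) at $y_{i-1}$, and in (6) at $x_i$, gives

$$b_{i-1}>\varepsilon\quad\Longrightarrow\quad\beta\psi_\varepsilon\Phi_i\le\eta G_{i-1}\le\eta(G_i+\Phi_i),\tag{12}$$

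$$a_i>\varepsilon\quad\Longrightarrow\quad\beta e^{-h}\psi_\varepsilon Q_i\le\eta W_i\le\eta(W_{i+1}+Q_i).\tag{13}$$

### Step 2: Tightness passes to the next boundary

**Lemma A.3.** *For every $\varepsilon$ there is $\delta(\varepsilon)\le\varepsilon$ such that the following holds when $\mathcal L$ is small enough, depending on $\varepsilon$. If $x_i\ge0$ and boundary $i$ is $\delta(\varepsilon)$-tight, then boundary $i-1$ is $\varepsilon$-tight.*

*Proof.* Boundary $i-1$ exists by (9). Choose $\varepsilon'\le\varepsilon$ small given $\varepsilon$, then $\delta\le\varepsilon'$ small given $\varepsilon'$, and then $\mathcal L$ small.

Only states with beliefs at least $y_i-h\ge x_i-\delta$ contribute to $U_i$. So (10) gives $\Phi_i\ge U_i\ge c_1\eta G_i/\delta$. If $b_{i-1}>\varepsilon'$, then (12) would give $\beta\psi_{\varepsilon'}\le\delta/c_1+\eta$, which is false. Hence $b_{i-1}\le\varepsilon'$.

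Only thresholds at least $x_i-\ell\ge y_{i-1}-\varepsilon'$ contribute to $D_i^*$. So (11) gives $Q_{i-1}\ge D_i^*\ge c_1\eta W_i/\varepsilon'$. If $a_{i-1}>\varepsilon$, then (13) would give $\beta e^{-h}\psi_\varepsilon\le\varepsilon'/c_1+\eta$, which is false. ∎

### Step 3: The top boundary is tight

**Lemma A.4.** *For every $\varepsilon$, boundary $N-1$ is $\varepsilon$-tight when $\mathcal L$ is small enough.*

*Proof.* We choose $\delta\le\varepsilon$ at the end, and take $\mathcal L$ small given $\delta$. Constants with subscript $\varepsilon$ do not depend on $\delta$. By (5), $\beta\psi(y_{N-1}-x_N)\le\eta$, so $b_{N-1}\le\delta$.

Suppose that $a_{N-1}>\varepsilon$. Then (13) gives

$$0<Q_{N-1}\le C_\varepsilon\eta W_N.\tag{14}$$

State $N$ takes $a^H$, and it crosses only thresholds within $\delta$ of $y_{N-1}$. By (4), $\eta W_N=D_N^*\le Q_{N-1}P^L_{N,N-1}$. Hence $P^L_{N,N-1}\ge1/C_\varepsilon$. In particular $y_{N-1}\ge x_N-\ell$, which exceeds $\max\{x_0,h\}$ by (9). Using (4) again and $P^H\ge e^{-\ell}P^L$, we get

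$$U_{N-1}\ge D_{N-1}\ge2c_\varepsilon F_N\qquad\text{for some }c_\varepsilon\in(0,1).$$

The flow $U_{N-1}$ comes from states with beliefs at least $y_{N-1}-h$. By (5), the states $q<N$ with $x_q>y_{N-1}-h+\delta$ have total weight at most $\eta F_N/(\beta\psi_\delta)\le c_\varepsilon F_N$. Therefore the states with beliefs in $[y_{N-1}-h,\ y_{N-1}-h+\delta]$ have total weight at least $c_\varepsilon F_N$. Let $i$ be the highest of them. Then

$$x_i>0,\qquad 1<i<N,\qquad \Phi_i\ge c_\varepsilon F_N,\qquad G_i\le2F_N.$$

By (12), $b_{i-1}\le\delta$, and so $\Phi_i=F_i$. By (5) at $y_i$, also $a_i\le\delta$. Now (11) gives $U_i^*\ge c_1\eta W_N/\delta$. But $y_i\ge x_i+h-\delta\ge y_{N-1}-\delta$, so $U_i^*\le Q_{N-1}$. This contradicts (14) if $\delta<c_1/C_\varepsilon$. ∎

### Step 4: Errors do not accumulate

Each use of Lemma A.3 worsens the tolerance. The next lemma restores it. Let $\varepsilon_1=\delta(\varepsilon_0)$.

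**Lemma A.5.** *Let $\mathcal L$ be small enough. If boundary $j$ is high and boundaries $j,\dots,N-1$ are $\varepsilon_1$-tight, then*

$$\max\{\psi(y_j-x_j),\ \psi(y_j-x_{j+1})\}\le4e^h\big(\eta\gamma^{N-j}\big)^{1/2}.$$

*Proof.* By Lemma A.3, boundary $j-1$ is $\varepsilon_0$-tight. Hence, for $q\ge j$, boundary $q$ is crossed only from states $q$ and $q+1$, and state $q+1$ crosses only its adjacent boundaries.

Put $S_q=D_qk_q$. Since $e^{-\ell}P^L\le P^H\le e^hP^L$, we have for $j\le q<N-1$

$$S_q\ge e^{-\ell}F_{q+1}D^*_{q+1},\qquad F_{q+1}U^*_{q+1}\ge e^{-h}U_{q+1}k_{q+1}.\tag{15}$$

Combining these with (4) gives

$$S_q\ge\gamma^{-1}\big(S_{q+1}+\eta G_{q+1}k_{q+1}+\eta F_{q+1}W_{q+1}\big).$$

Similarly, $S_{N-1}\ge e^{-\ell}\eta F_NW_N$. Because $G_qW_{q+1}=G_{q+1}W_{q+2}+G_{q+1}k_{q+1}+F_{q+1}W_{q+1}$, downward induction yields

$$D_jk_j\ge\eta\gamma^{-(N-j)}G_jW_{j+1}.$$

Let $\Lambda=(\eta\gamma^{N-j})^{-1/2}$, so that $\eta\le1/\Lambda$. The last inequality implies that $D_j\ge\Lambda\eta G_j$ or $k_j\ge\Lambda\eta W_{j+1}$.

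In the first case, $F_j\ge U_j\ge D_j$ and $F_{j+1}\ge D_j$. So (5) bounds both values of $\psi$ by $1/(\beta\Lambda)$. In the second case, $\eta W_{j+1}\le\eta W_j\le2k_j/\Lambda$. So (6), at $x_j$ and at $x_{j+1}$, bounds both values by $2e^h/(\beta\Lambda)$. ∎

### Step 5: Conclusion

Let $r=2+\lceil2|x_0|/\ln\gamma\rceil$. Let $\delta^*$ be the result of applying the map $\delta(\cdot)$ to $\min\{\varepsilon,\varepsilon_1\}$ a total of $r$ times. Choose $C_1$ with $4e^h\gamma^{-C_1/2}<\psi_{\delta^*}$. I claim that, when $\mathcal L$ is small enough,

$$x_{j+1}\ge0\ \text{ and }\ N-j\le K^*/2-C_1\quad\Longrightarrow\quad\text{boundary } j\text{ is }\varepsilon\text{-tight}.\tag{16}$$

Boundary $N-1$ is $\delta^*$-tight by Lemma A.4. Suppose that $j<N-1$ is high, that $N-j\le K^*/2-C_1$, and that all boundaries above $j$ are $\delta^*$-tight. Lemma A.3 makes $j$ $\varepsilon_1$-tight. Since $\eta=\gamma^{-K^*/2}$, Lemma A.5 then makes it $\delta^*$-tight. By induction, all high boundaries in this range are $\delta^*$-tight.

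Below the high boundaries, use Lemma A.3 alone. Each tight boundary lowers the belief by at least $\frac12\ln\gamma$, so at most $r$ applications are needed to reach a negative belief. This proves (16). Exchanging $H$ and $L$ gives the same conclusion when $x_j\le0$ and $j\le K^*/2-C_1$.

Let $n_+$ and $n_-$ be the numbers of states with positive and negative beliefs. By (7), $x_N\le\max\{x_0,0\}+n_+\ln\gamma$. Together with (3), (9) and symmetry, this gives

$$n_+,\ n_-\ \ge\ \tfrac12\min\{K,K^*\}-C_2.$$

Now take $C_\varepsilon$ large. Both parts of the theorem are vacuous unless $\min\{K,K^*\}\ge C_\varepsilon$, and in that case (3) makes $\mathcal L$ as small as required. Part 1 follows from the last display, (16) and its mirror image.

In part 2, the number of states with nonnegative beliefs is $N-n_-\le K/2+C_2\le K^*/2-C_1$, and likewise for nonpositive beliefs. So every boundary is covered by (16) or by its mirror image. ∎

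## Proof of Proposition 3.2

*Proof of (1).* Record the first $t$ signals exactly, acting as a Bayesian, and then enter the automaton of Lemma A.1 at the entry favoured by the posterior. The probability of using the wrong entry tends to zero as $t\to\infty$. Taking $r$ large and then $t$ large shows that, for optimal automata, $(\mathcal L-\mathcal L_\infty)/\eta\to0$ as $K-K^*\to\infty$, uniformly in $\eta$.

Given $z\ne0$, fix two finite histories that differ only by added copies of $z$ and whose posteriors have strictly opposite signs. An automaton that always ignores $z$ has the same distribution of actions after both. It therefore departs from the Bayesian action with probability at least $1/2$ after one of them. For $\eta\le1/2$ this gives $\mathcal L-\mathcal L_\infty\ge c\eta$, so the automaton is not optimal when $K-K^*$ is large.

*Proof of (2).* Take $\varepsilon\le\min\{\varepsilon_1,c_1\}$. By (3), we may take $\mathcal L$ small. Because the support is an interval, the boundary between two consecutive $\varepsilon$-rungs is $\varepsilon$-tight. Hence all but a bounded number of the boundaries inside the run are high. If none is high, we are done. Otherwise let $j$ be the lowest high one.

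For $q\ge j$, put $s_q=\max\{a_q,b_q\}$, which is positive by (10). Condition (1) gives $\psi_t\ge ct^{p+1}$. So Lemma A.5 implies $s_q\le\min\{\varepsilon,C(\eta\gamma^{N-q})^c\}$, and therefore

$$\sum_{q\ge j}s_q\le C+\varepsilon(N-j-K^*/2)^+.$$

By (4), (10) and (11), for $j\le q<N-1$,

$$U_{q+1}\le(1+Cs_{q+1})D_{q+1},\qquad D^*_{q+1}\le(1+Cs_q+Cs_{q+1})U^*_{q+1}.$$

The signals that cross boundary $q$ lie within $s_q$ of an extreme. Hence the inequalities in (15) reverse, up to factors $e^{s_q}$ and $e^{s_{q+1}}$. It follows that $S_q\le\gamma^{-1}e^{C(s_q+s_{q+1})}S_{q+1}$.

On the other hand, (4) and (10) give $0<S_{N-1}\le\eta F_NW_N$ and $S_j\ge D_jD^*_{j+1}\ge\eta^2F_NW_N$. Thus $S_j/S_{N-1}\ge\eta$, and taking logarithms yields

$$(N-j-K^*/2)\ln\gamma\le C+C\varepsilon(N-j-K^*/2)^+,$$

with $C$ independent of $\varepsilon$. For small $\varepsilon$, this bounds $N-j-K^*/2$ from above. ∎

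## Proof of Proposition 3.3

Suppose that state $i$ reacts to signals in $(-\ell+\varepsilon,h-\varepsilon)$. Then $y_j-x_i$ lies in that interval for an adjacent boundary $j$. By (5), $\beta\psi_\varepsilon F_i\le\eta\pi^H$, so $f(i|H)\le2\eta/\psi_\varepsilon$. Exchanging $H$ and $L$ gives the corresponding bound on $f(i|L)$. Summing over at most $K$ states gives the last claim. ∎

## Proof of Theorem 4.1

Write $\pi=\sqrt{\pi^H\pi^L}$. The function $t\mapsto\int e^{tz}\varphi(z)\,dz$ is strictly convex and equals one at $t=\pm1/2$. So it is below one at $t=0$ and at $t=\pm1/4$. Hence the series for $R_\eta$ and its derivative converge uniformly in $x$ and in $\eta\in[0,\bar\eta]$, and $0<R_\eta(x)\le Ce^{-|x|/4}$.

It is therefore enough to treat sequences along which $\eta$ converges in $[0,\bar\eta]$. Let $R$, $\lambda$ and $A$ denote the corresponding limits.

### Step 1: An accounting identity

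For an optimal automaton, define

$$\nu=\eta^{-1}\sum_i\sqrt{F_i^HF_i^L}\;\delta_{x_i},\qquad g=\beta\,\varphi*\nu,\qquad \iota=\pi\delta_{x_0}+g(x)\,dx.$$

The recursion for the weights reads

$$F_i^H=\eta\int_{\text{cell }i}e^{x/2}\,d\iota,\qquad F_i^L=\eta\int_{\text{cell }i}e^{-x/2}\,d\iota,\tag{17}$$

where the atom belongs to the cell of $i_0$. Put

$$\Gamma(y)=\int e^{-|x-y|/2}\,d\nu(x)-\sum_i\int_{\text{cell }i}e^{-|x-y|/2}\,d\iota(x).$$

Since $e^{-|s|/2}=\min\{e^{s/2},e^{-s/2}\}$, equation (17) shows that only the cell $X$ containing $y$ contributes. More precisely,

$$\Gamma(y)=\min\left\{\int_{X\cap(y,\infty)}2\sinh\tfrac{x-y}2\,d\iota,\ \int_{X\cap(-\infty,y)}2\sinh\tfrac{y-x}2\,d\iota\right\}\ge0.\tag{18}$$

The Bayesian loss is $\mathcal L_\infty=\eta\pi B(x_0)$, where

$$B(x)=e^{-|x|/2}+\int e^{-|x-y|/2}R_\eta(-y)\,dy=e^{-|x|/2}+\beta\int B(x+z)\varphi(z)\,dz.$$

Integrating the second expression against $\nu$, and then using the first, gives

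$$\int e^{-|x|/2}\,d\nu-\pi B(x_0)=\int B\,d(\nu-\iota)=\Gamma(0)+\int\Gamma(y)R_\eta(-y)\,dy.\tag{19}$$

The left side equals $(\mathcal L-\mathcal L_\infty)/\eta$.

### Step 2: Upper bound

Fix a continuous probability density $\tilde\lambda\ge c/(1+x^2)$. Let $r=\lceil6\ln m/\ln\gamma\rceil$ and $m'=m-2r-2$. Cut the line at the points $x$ where $m'\int_0^x\tilde\lambda$ is an integer. Keep the cells that meet $[-3\ln m,3\ln m]$. For large $m$ there are at most $m'$ of them, and their widths are $O(m^{-1}\ln^2m)$.

Give each kept cell a state and a point $x_i$ in its closure. The automaton starts in the cell of $x_0$, acts according to the sign of $x_i$, and moves to the cell containing $x_i+z$. If $x_i+z$ lies above or below all kept cells, it passes permanently to the automaton of Lemma A.1, at the entry for $H$ or $L$ respectively. At most $K$ states are used.

The points $x_i$ can be chosen to be the true beliefs. Consider the compact convex set of nonnegative arrays $(F_i^\theta)$ such that $\sum_iF_i^\theta\le\pi^\theta$ and each pair $(F_i^H,F_i^L)$ is either zero or has log ratio $x_i$ in the closure of cell $i$. The map

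$$F_i^\theta\ \longmapsto\ \eta\pi^\theta\mathbf 1[i=i_0]+\beta\sum_qF_q^\theta\,\mu^\theta[x_q+z\in\text{cell }i]$$

is continuous and sends this set into itself. A Brouwer fixed point gives the required $x_i$.

Define $\nu,g,\iota,\Gamma$ from the kept cells alone. Then (17) and (18) hold, with $\Gamma=0$ outside these cells. Since $B\ge0$, (19) holds with its last equality replaced by "$\le$". Summing (17) over the cells shows that the integrals of $e^{x/2}$ and $e^{-x/2}$ against $\iota$ outside the cells are at most $\pi^H$ and $\pi^L$.

This has two consequences. First, the $\iota$-mass outside the cells is $o(1)$. Second, the $\pi$-weighted probability of using the wrong entry is at most $m^{-3}$. By Lemma A.1, the traps therefore add $O(r^Cm^{-3})=o(m^{-2})$ to $\mathcal L/\eta$.

By (17), the $\nu$-weight of each state is $1+o(1)$ times the $\iota$-mass of its cell, uniformly. As $\int\varphi<1$, the total mass of $\nu$ is bounded. Since $\varphi$ is Lipschitz, we have uniformly

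$$g=\beta\varphi*\iota+o(1)=\beta\pi\varphi(\cdot-x_0)+\beta\varphi*g+o(1).$$

Hence $g\to\pi R(\cdot-x_0)$ uniformly.

Zero is a cut point, so $\Gamma(0)=0$. The atom enters at most one of the two integrals in (18), so $m^2\Gamma(y)\le C(1+y^2)^2$. On compact sets, a cell at $y$ has width $w=(1+o(1))/(m\tilde\lambda(y))$. Unless it contains $x_0$, the integral of $\Gamma$ over it is $(1+o(1))g(y)w^3/24$. The cell of $x_0$ contributes $O(m^{-3})$, and the exponential bound on $R_\eta$ controls the tails. Consequently

$$m^2\int\Gamma(y)R_\eta(-y)\,dy\ \longrightarrow\ \frac{\pi A^3}{24}\int\frac{\lambda^3}{\tilde\lambda^2}.$$

Let $\tilde\lambda$ be a mixture of $\lambda$ and a Cauchy density, and let the weight on the latter vanish. For optimal automata we obtain

$$\limsup\ m^2(\mathcal L-\mathcal L_\infty)/\eta\le\pi A^3/24.\tag{20}$$

### Step 3: Two limits for optimal automata

Return to optimal automata. Let $\nu_\infty=\pi\delta_{x_0}+\pi R_\eta(x-x_0)\,dx$, and put

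$$E(y)=\int e^{-|x-y|/2}\,d(\nu-\nu_\infty)(x).$$

This function is bounded and satisfies $E=\Gamma+\beta\varphi*E$. So $E\ge0$, and $E\ge\beta^t\varphi^{*t}*E$ for every $t$. By (20), $E(0)=(\mathcal L-\mathcal L_\infty)/\eta\to0$. On any compact set some $\varphi^{*t}$ is bounded away from zero, so $E\to0$ locally in $L^1$.

As distributions, $E/4-E''=\nu-\nu_\infty$. The positive measures $\nu$ therefore converge vaguely to the limit of $\nu_\infty$. Since $\varphi$ is continuously differentiable with compact support,

$$g\to\pi R(\cdot-x_0)\quad\text{locally uniformly, together with first derivatives.}\tag{21}$$

A parallel argument applies to the thresholds. Let

$$b(x)=\eta^{-1}\min_i\big[e^{x/2}(1-V_i^H)+e^{-x/2}(1-V_i^L)\big].$$

The value recursion gives $b(x)\ge e^{-|x|/2}+\beta\int b(x+z)\varphi(z)\,dz$, and iterating shows that $b\ge B$. So $E^*=b-B$ is nonnegative and satisfies $E^*(x)\ge\beta\int E^*(x+z)\varphi(z)\,dz$. Also $\pi E^*(x_0)=(\mathcal L-\mathcal L_\infty)/\eta\to0$. As before, $E^*\to0$ locally in $L^1$.

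Now $b/4-b''=\sum_jw_j\delta_{y_j}$, where $w_j=k_je^{-y_j/2}/\eta$, while $B/4-B''=\delta_0+R_\eta(-y)\,dy$. It follows that

$$g^*(x):=\beta\sum_jw_j\varphi(y_j-x)\to R(-x)\quad\text{locally uniformly, together with first derivatives.}\tag{22}$$

### Step 4: Parts 1 and 2

Let $\Delta(y)$ be the distance from $y$ to the nearest threshold. By (18) and (21), $\Gamma\ge c\min\{\Delta,1\}^2$ on any fixed compact set. Then (19) and (20) show that $\Delta\to0$ locally uniformly. Using (18) again, we have on compact sets

$$\Gamma(y)R_\eta(-y)\ge(1-o(1))\,\tfrac12\pi A^3\lambda(y)^3\Delta(y)^2.\tag{23}$$

Any fixed bounded interval contains at most $m+O(1)$ thresholds. This is trivial when $K^*$ is bounded. Otherwise, the proof of Theorem 3.1 supplies $K^*/2-O(1)$ consecutive $\varepsilon_0$-tight boundaries at each end. Their thresholds are spaced at least $\frac12\ln\gamma$ apart, so only $O(1)$ of them lie in the interval. Along a subsequence, $m^{-1}\sum_j\delta_{y_j}$ therefore converges vaguely to a measure $\sigma$ of total mass at most one.

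If an interval $X$ contains $n$ thresholds, convexity gives $\int_X\Delta^2\ge|X|^3/(12(n+1)^2)$. Let $X$ be a bounded interval with $\sigma$-null endpoints. Apply this bound and (23) to a fine partition of $X$ with $\sigma$-null endpoints, and combine the pieces by Hölder's inequality. This yields

$$\liminf\ m^2\int_X\Gamma(y)R_\eta(-y)\,dy\ \ge\ \frac{\pi A^3}{24}\cdot\frac{(\int_X\lambda)^3}{\sigma(X)^2}.\tag{24}$$

Letting $X$ increase to $\mathbb R$ and using (19) and (20) proves part 1.

For part 2, put $\alpha=\int_X\lambda$ and $s=\sigma(X)$. Apply (24) to $X$ and to the two remaining pieces of a large interval containing $X$, and let that interval grow. By (19), (20) and Hölder's inequality,

$$\frac{\alpha^3}{s^2}+\frac{(1-\alpha)^3}{(1-s)^2}\le1.$$

The left side exceeds one unless $s=\alpha$. Thus $\sigma$ has density $\lambda$, whichever subsequence was chosen.

### Step 5: Part 3

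Work on a compact interval that avoids $0$ and $x_0$. For large $m$, the cells there do not contain $x_0$, and adjacent states take the same action. Subtracting the value recursions of two such states gives

$$k_j=\beta\sum_qk_q\,\mu^L[x_j+z<y_q<x_{j+1}+z]=\eta\int_{x_j}^{x_{j+1}}e^{x/2}g^*(x)\,dx.$$

Likewise, $V^H_{j+1}-V^H_j=\eta\int_{x_j}^{x_{j+1}}e^{-x/2}g^*(x)\,dx$. Together with (17), these give

$$e^{x_i}=\frac{\int_{y_{i-1}}^{y_i}e^{x/2}g\,dx}{\int_{y_{i-1}}^{y_i}e^{-x/2}g\,dx},\qquad e^{y_j}=\frac{\int_{x_j}^{x_{j+1}}e^{x/2}g^*\,dx}{\int_{x_j}^{x_{j+1}}e^{-x/2}g^*\,dx}.$$

If $g$ and $g^*$ were constant, each point of the sequence $\dots<y_{i-1}<x_i<y_i<\dots$ would be the midpoint of its neighbours. By (21) and (22), $\ln g$ and $\ln g^*$ are uniformly Lipschitz on the interval. Hence consecutive gaps $s,s'$ in this sequence satisfy $|s-s'|\le C(s+s')^2$. Since the gaps tend to zero, $|\ln(s/s')|\le C(s+s')$.

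Summing shows that any two gaps within distance $\delta$ of each other have ratio $e^{O(\delta)+o(1)}$. By part 2, an interval $X$ of length $\delta$ contains $2m\int_X\lambda+o(m)$ gaps. Letting $m\to\infty$ and then $\delta\to0$ shows that every gap at $x$ equals $(1+o(1))/(2m\lambda(x))$, uniformly. This is (2). ∎

# References

[1] Berg, T., O. Ordentlich and O. Shayevitz (2024). "Statistical Inference with Limited Memory: A Survey," arXiv:2312.15225.

[2] Chatterjee, K. and T.-W. Hu (2023). "Learning with Limited Memory: Bayesianism vs Heuristics," *Journal of Economic Theory*, 209.

[3] Flower, R. A. and M. E. Hellman (1972). "Hypothesis Testing with Finite Memory in Finite Time," *IEEE Transactions on Information Theory*, 18, 429–431.

[4] Hellman, M. E. and T. M. Cover (1970). "Learning with Finite Memory," *Annals of Mathematical Statistics*, 41, 765–782.

[5] Hu, T.-W. (2020). "Forgetful Updating: Ignoring Small Signals and Approximating Big Ones," working paper, University of Bristol.

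[6] Kutay, E., A. Eryilmaz and N. Shroff (2026). "Finite-Memory Control of POMDPs: Fundamental Limits and Efficient Design," arXiv:2611.03414.

[7] Leung, B. T. K. (2020). "Learning in a Small/Big World," arXiv:2009.11917.

[8] Lloyd, S. P. (1982). "Least Squares Quantization in PCM," *IEEE Transactions on Information Theory*, 28, 129–137.

[9] Panter, P. F. and W. Dite (1951). "Quantization Distortion in Pulse-Count Modulation with Nonuniform Spacing of Levels," *Proceedings of the IRE*, 39, 44–48.

[10] Piccione, M. and A. Rubinstein (1997). "On the Interpretation of Decision Problems with Imperfect Recall," *Games and Economic Behavior*, 20, 3–24.

[11] Siegmund, D. (1976). "The Equivalence of Absorbing and Reflecting Barrier Problems for Stochastically Monotone Markov Processes," *Annals of Probability*, 4, 914–924.

[12] Varshney, K. R. and L. R. Varshney (2008). "Quantization of Prior Probabilities for Hypothesis Testing," arXiv:0805.4338.

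[13] Villard, J. and P. Bianchi (2010). "High-Rate Vector Quantization for the Neyman-Pearson Detection of Correlated Processes," arXiv:1004.5529.

[14] Wilson, A. (2014). "Bounded Memory and Biases in Information Processing," *Econometrica*, 82, 2257–2294.
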